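# Interaction-Grounded Learning without Grounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL), a learner maximizes a latent reward while seeing only feedback of unknown meaning. Existing methods learn to decode the reward from the feedback. We show that this step can be avoided, and that avoiding it saves a polynomial factor in samples. With $M$ possible feedback symbols, a useful decoder requires $\Omega(M)$ samples, whereas a near-optimal policy under action-inclusive feedback requires $\Theta(M^{2/3})$. We determine the minimax rate jointly in $M$, the sample size, the size of the policy class and the number $K$ of actions, up to a factor $\sqrt{\log K}$. The optimal exponent of $M$ falls to $1/2$ when the feedback excludes the action and the direction of reward is known. It rises to $4/5$ for three or more reward values under a rank condition, and no exponent below $1$ is possible without that condition.

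## 1 Introduction

An interactive system often receives reactions without being told which of them signal success. Xie et al. (2021) formalized this problem as IGL. Xie et al. (2022) allowed the feedback to encode the action as well as the reward, so that each action has its own unknown code. Later work developed information-theoretic objectives (Hu et al., 2024) and personalized feedback (Maghakian et al., 2023; Zhang et al., 2024, 2026).

All of these methods fit a reward decoder, and the known guarantees pay for the complexity of the decoder class. If the feedback is one of $M$ symbols with no known structure, that complexity is at least of order $M$. No better analysis can remove this cost from decoding, since an unseen symbol cannot be interpreted. However, the learner is evaluated only on its policy. We therefore ask:

> *Can a learner act near-optimally before it can interpret its feedback, and what does it then cost to have the action embedded in that feedback?*

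We answer both parts. Two rounds with the same action and the same feedback have the same reward, even if that reward is unknown. Our algorithm, Match-IGL, uses the feedback only to find such pairs and triples of rounds. We also prove matching lower bounds, which hold for interactive learners. For fixed function classes and $N$ samples per action, the results are as follows.

| Task | Minimax error (capped at 1) | Samples for fixed accuracy |
|---|---|---|
| Policy, binary reward, action excluded, direction known | $N^{-1/2}+M^{1/2}/N$ | $\Theta(M^{1/2})$ |
| **Policy, binary reward, action included** | $N^{-1/2}+M/N^{3/2}$ | $\Theta(M^{2/3})$ |
| Policy, three or more reward values, action included | $N^{-1/2}+M^2/N^{5/2}$ | $\Theta(M^{4/5})$ |
| Decoder, even with observed rewards | | $\Omega(M)$ |

Section 2 gives the setting. Section 3 explains what repeated feedback reveals and discusses related ideas. Section 4 contains the algorithm and its optimality. Section 5 treats non-binary rewards, and Section 6 discusses limitations. Complete proofs are in Appendix A.

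## 2 Background

**Interaction-Grounded Learning.** In each round a context $x\sim d_0$ arrives and the learner picks one of $K\ge2$ actions $a$. The environment draws a reward $r\in\{0,1\}$ with mean $R(x,a)$ and a feedback symbol $y\in[M]$. Only $(x,a,y)$ is observed. A policy $\pi$ has expected reward $V(\pi)$, and $\pi^\star$ is the best member of a finite class $\Pi$. The learner also has a finite class $\mathcal F$ of predictors $f(x,a)\in[0,1]$. There are $n=KN$ rounds.

We write $\mathbb E_a$ for expectation when $a$ is played on $x\sim d_0$, and set
$$\rho_a=\mathbb E_a[r],\qquad \Delta_a(\varphi)=\mathbb E_a[\varphi(x)\mid r=1]-\mathbb E_a[\varphi(x)\mid r=0],\qquad \kappa=1+M/N .$$
We abbreviate $\pi(a\mid x)$ to $\pi_a(x)$, and $f(x,a)$ to $f(x)$ when $a$ is fixed.

**IGL with action-inclusive feedback.** Fix $\gamma>0$.

**Assumption 1 (Context conditional independence).** $x\perp y\mid a,r$.

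**Assumption 2 (Separability).** Some unknown function satisfies $\psi^\star(y,a)=r$ almost surely. For each $a$, some $f\in\mathcal F$ has $|\Delta_a(f)|\ge\gamma$.

**Assumption 3 (Baseline).** $\gamma\le\rho_a\le\frac12-\gamma$ for every $a$.

These are the assumptions of Xie et al. (2022), with an unrestricted decoder class, the uniform baseline policy of their experiments, and an explicit lower bound on $\rho_a$. The feedback distributions are otherwise arbitrary. The notation $\lesssim$ and $O(\cdot)$ hides factors depending only on $\gamma$.

In this setting their theorem guarantees error $\varepsilon$ after $\mathrm{poly}(K)\,M/\varepsilon^2$ samples, for fixed $\Pi$ and $\mathcal F$. Linear dependence on $M$ is necessary for any method that produces a good decoder.

**Proposition 1 (Hardness of decoding).** Let $M\ge4$. Consider any interactive learner that outputs a decoder $\hat\psi(y,a)\in[0,1]$, even one that observes the rewards. In some environment satisfying Assumptions 1–3 with $\gamma=1/16$, the expected value of
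$$\frac1K\sum_a\big(\mathbb E_a[\hat\psi\mid r=1]-\mathbb E_a[\hat\psi\mid r=0]\big)$$
is at most $16N/M$.

## 3 A Matching Perspective on Latent Reward

### 3.1 Evaluating Policies via Matches

Take a batch of samples of one action. For each symbol, divide the rounds in which it occurs into consecutive disjoint pairs, discarding any remainder. Call the resulting pairs of contexts the *matched pairs* $P$. Define the *matched triples* $T$ in the same way.

By Assumptions 1 and 2, the contexts are independent given all the feedback, and each has the law of $x$ given its round's reward. All rounds in a match share one reward.

For any function $\varphi$ of the context,
$$\mathbb E_a[\varphi\mid r]-\mathbb E\varphi=(r-\rho_a)\Delta_a(\varphi).\tag{1}$$
It follows that
$$V(\pi)=\sum_a\Big(\rho_a\,\mathbb E\pi_a+\rho_a(1-\rho_a)\Delta_a(\pi_a)\Big),\tag{2}$$
and that a matched pair $(x,x')$ with reward $r$ satisfies
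$$\mathbb E\big[(\varphi(x)-\mathbb E\varphi)(f(x')-\mathbb Ef)\big]=(r-\rho_a)^2\Delta_a(\varphi)\Delta_a(f).\tag{3}$$
The factor $(r-\rho_a)^2$ is positive for both rewards. Averaging over pairs thus reveals $\Delta_a(\cdot)$ up to one scalar, without labeling any pair.

### 3.2 Symmetry Breaking

The missing scalars are determined by the two *levels* $h_r=\mathbb E_a[f\mid r]$, since
$$\Delta_a(f)=h_1-h_0,\qquad \rho_a=\frac{\mathbb Ef-h_0}{h_1-h_0}.$$
The product $(f(x)-h_0)(f(x')-h_1)$ has mean zero on every match, whichever reward it has. We use this to find the unordered set $\{h_0,h_1\}$. By Assumption 3, $h_0$ is the level nearer to $\mathbb Ef$.

### 3.3 Comparison to Full CI

Under full conditional independence (full CI), meaning $(x,a)\perp y\mid r$, rounds with different actions can be matched. A single scalar is then missing, and only its sign affects the ranking of policies.

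**Proposition 2 (Full CI).** Assume full CI and $r=\psi^\star(y)$. Under uniformly random actions, assume that $\gamma\le\mathbb E r\le1-\gamma$ and that a known $f(x,a)\in[0,1]$ has
$$\mathbb E[f\mid r=1]-\mathbb E[f\mid r=0]\ge\gamma.$$
With probability $1-\delta$, a learner can achieve
$$V(\pi^\star)-V(\hat\pi)\lesssim\sqrt{(1+M/n)\log(K|\Pi|/\delta)/N}.$$
Conversely, let $\gamma\le1/16$, $M\ge4$ and $L\in\mathbb N$. There is a class of $K^L$ policies for which every interactive learner has worst-case expected error $\gtrsim\min\{1,\sqrt{(1+M/n)L/N}\}$.

When each action has its own code, pairs no longer suffice, even with known signs.

**Example 1 (Pairs cannot compare actions).** Let $x$ be uniform on $\{\pm1\}$. Consider an action with
$$R(x)=\theta+\tfrac x2\sqrt{\theta(1-\theta)},$$
whose feedback is marginally uniform, with a fraction $\theta$ of the symbols meaning success. A matched pair at a random symbol has density $1+xx'/4$ relative to the uniform law, whatever $\theta$ is. Yet $\theta=1/3$ is better than $\theta=1/4$ in both contexts.

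### 3.4 Viewing Matches as Grouped Samples

Assumption 1 is the two-view condition of Blum and Mitchell (1998), applied to each action. Matches turn the data into grouped samples from a mixture. Moment methods for such samples, and the role of triples, are well known (Anandkumar et al., 2014; Rabani et al., 2014; Vandermeulen and Scott, 2015).

Bao et al. (2018) learn classifiers from same-class pairs whose class weights are proportional to the squared priors. Here the weights are unknown, differ between pairs and triples, and can be polynomially unbalanced.

The closest precedent for our $\sqrt M$ term is the bipartite stochastic block model. There the smaller side can be recovered when the larger side cannot (Feldman et al., 2015; Florescu and Perkins, 2016). In contrast, recovering a whole low-rank probability matrix takes linearly many samples (Huang et al., 2018).

From distribution testing we borrow collision statistics, Poissonized moment matching, and the use of frequent symbols to hide rare ones (Goldreich and Ron, 2000; Batu et al., 2000; Valiant, 2011).

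## 4 Main Algorithm

Algorithm 1 takes $N$ samples of each action. Uniform logging works equally well, since it supplies $N/2$ samples of each action except with probability $Ke^{-N/8}$. If any step is undefined, the algorithm returns an arbitrary policy.

> **Algorithm 1: Match-IGL**
>
> For each action $a$, split its samples into four batches of size $\lfloor N/4\rfloor$ and perform steps 1–4.
>
> 1. *Choose a predictor.* On batch 1, choose $f\in\mathcal F$ maximizing $\operatorname{avg}_{P}(f(x)-\bar f)(f(x')-\bar f)$, where $\bar f$ is the mean of $f$ on this batch.
> 2. *Locate the levels.* On batch 2, put $q_z=(f(x)-z_0)(f(x')-z_1)$ and choose $z\in[0,1]^2$ minimizing
> $$J(z)=\max\left\{\frac{|\sum_Pq_z|}{\sqrt{|P|}},\ \frac{|\sum_Tq_z|}{\sqrt{|T|}},\ \frac{|\sum_Tq_zf(x'')|}{\sqrt{|T|}}\right\}.$$
> 3. *Break symmetry.* Reorder so that $z_0$ is nearer to $\bar f$. Set $\hat\rho_a=\frac{\bar f-z_0}{z_1-z_0}$ and $u_a(x)=\frac{f(x)-\bar f}{z_1-z_0}$.
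> 4. *Calibrate.* Split the pairs of batch 3 at random into halves $P'_a,P''_a$. Set $\hat\omega_a=\operatorname{avg}_{P'_a}u_a(x)u_a(x')$ and $\beta_a=\hat\rho_a(1-\hat\rho_a)/\hat\omega_a$.
>
> Let $\bar\pi_a$ be the mean of $\pi_a$ over the pooled fourth batches. Output $\hat\pi\in\Pi$ maximizing
> $$\hat V(\pi)=\sum_a\Big(\hat\rho_a\bar\pi_a+\beta_a\operatorname{avg}_{P''_a}(\pi_a(x)-\bar\pi_a)\,u_a(x')\Big).$$

The algorithm does not need to know $M$ or $\gamma$. Since $\hat V$ is linear in $\pi$, the last step is one cost-sensitive classification problem.

**Theoretical guarantees.** For $\delta\le1/2$, put $\ell=\log(K/\delta)$ and $d=\log(K|\Pi||\mathcal F|/\delta)$.

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\delta$,
$$V(\pi^\star)-V(\hat\pi)\lesssim\sqrt{\frac dN}+\frac{\sqrt{Md}}N+\frac{M\sqrt\ell}{N^{3/2}} .$$
Thus error $\varepsilon$ is reached with $O\big(d/\varepsilon^2+\sqrt{Md}/\varepsilon+\ell^{1/3}(M/\varepsilon)^{2/3}\big)$ samples per action.

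For example, fix the classes and let $N=M^{3/4}$. The policy error is $O(M^{-1/8})$, while Proposition 1 limits the worst-case advantage of any decoder over guessing to $O(M^{-1/4})$.

All three terms are necessary.

**Theorem 2.** There are absolute constants $c,\gamma_0>0$ with the following property. For all integers $K\ge2$, $M\ge4$ and $L,N\ge1$, there are classes with $|\Pi|\le K^L$ and $\mathcal F=\{f\}$ such that every interactive learner has
$$\mathbb E[V(\pi^\star)-V(\hat\pi)]\ge c\min\Big\{1,\ \sqrt{\frac LN}+\frac{\sqrt{ML}}N+\frac M{N^{3/2}}\Big\}$$
in some environment satisfying Assumptions 1–3 with $\gamma=\gamma_0$. The learner may output a policy outside $\Pi$.

In these environments $f$ also has the positive contrast assumed in Proposition 2. The gap between $M^{1/2}$ and $M^{2/3}$ is therefore caused by including the action in the feedback.

*Proof sketch of Theorem 1.* Put $e=\sqrt{\kappa d/N}+\kappa\sqrt{\ell/N}$, which has the order of the claimed bound. We may assume that $e$ is below a small constant depending on $\gamma$. The proof has three parts.

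**Lemma 1 (Counting matches).** Consider a batch of $\Theta(N)$ samples and a set of symbols of probability at least $\gamma$. Let $k\in\{2,3\}$ and $N/\kappa^{k-1}\ge C\ell$, with $C$ large. With high probability, the set contributes $\gtrsim N/\kappa^{k-1}$ matches of size $k$. If the condition holds for $k=3$, then also $|P|^2\lesssim N|T|$.

**Lemma 2 (Locating the levels).** With high probability, $|u_a|\lesssim1$, $\hat\rho_a=\rho_a+O(e)$, and $\mathbb E_a[u_a\mid r]=r-\rho_a+O(e)$ for both $r$.

The difficulty is that one reward may produce nearly all the triples, and their noise may drown out the triples of the other reward. We use triples only to locate the level that has most of them. Once that level is cancelled, pairs locate the other. The inequality $|P|^2\lesssim N|T|$ shows that the cancellation is accurate enough.

**Lemma 3 (Evaluating policies).** With high probability, $\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\lesssim e$.

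Theorem 1 follows from Lemma 3 because $\hat\pi$ maximizes $\hat V$. ∎

## 5 Beyond Binary Rewards

Now let the reward be $v_s$, where $s\in\{0,\dots,m-1\}$ is latent and $0\le v_0<\dots<v_{m-1}\le1$ are known.

**Assumption 4.** We have $x\perp y\mid a,s$, and $s$ is a function of $(y,a)$. For each $a$:

- (a) The probabilities $\Pr_a(s)$ are at least $\gamma$ and decrease in $s$ with gaps at least $\gamma$.
- (b) For a known map $f_a$ from contexts to $[0,1]^{m-1}$, the matrix $H_a$ with columns $\mathbb E_a[(1,f_a(x))\mid s]$ has smallest singular value at least $\gamma$.

Part (a) extends the baseline assumption, and part (b) extends separability.

**Theorem 3.** Fix $m\ge3$, $v$, $K$ and a sufficiently small $\gamma$, and let constants depend on them.

1. Under Assumption 4, error $O\big(\kappa^2\sqrt{\log(K|\Pi|/\delta)/N}\big)$ is achievable with probability $1-\delta$.
2. For $M\ge m$, every interactive learner has worst-case expected error $\gtrsim\min\{1,\kappa^2/\sqrt N\}$, even when $\Pi$ consists of the constant policies.
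3. Let $m=3$, and weaken (b) to require only that the columns of $H_a$ be $\gamma$ apart. For every $\alpha<1$ there is an $\varepsilon>0$ such that expected error $\varepsilon$ requires $N=\Omega(M^\alpha)$.

For fixed $|\Pi|$, the sample complexity under Assumption 4 is thus $\Theta(\varepsilon^{-2}+M^{4/5}\varepsilon^{-2/5})$ for every $m\ge3$. A third reward value can flood the data with triples while the other two play the roles in Example 1.

## 6 Discussion

Learning to act from uninterpreted feedback is polynomially easier than learning to interpret it. This comparison also exposes a cost of action-inclusive feedback that decoder-based bounds do not show: comparing actions requires triples of equal feedback, where pairs suffice under full CI.

We have not optimized the dependence on $\gamma$. This matters in $K$-class classification, where $\gamma\le1/K$. The results also rely on exact decodability. They apply to continuous feedback if one knows a partition into $M$ cells, each of which determines the reward given the action. Whether approximate similarity gives comparable savings remains open.

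# Appendix

## A Detailed Proofs

The upper bounds use $O(K)$ high-probability events. By adjusting constants, each fails with probability at most a sufficiently small multiple of $\delta/K$. We use that Hoeffding's tail and moment generating function bounds also hold for sampling without replacement (Hoeffding, 1963).

### A.1 Upper bounds

**Proof of Lemma 1.** Let $n_0\ge12$ be the batch size, $N_y$ the count of symbol $y$, and $\lambda_y=\mathbb EN_y$. For a set $S$ of symbols, put $X_k=\sum_{y\in S}\lfloor N_y/k\rfloor$. We claim that
$$\mathbb E\lfloor N_y/k\rfloor\asymp\phi_k(\lambda_y),\qquad\phi_k(\lambda)=\frac{\lambda^k}{(1+\lambda)^{k-1}}.$$
The upper bound follows from $\lfloor N_y/k\rfloor\le\min\{N_y,\binom{N_y}k\}$. For the lower bound, use $\lfloor N_y/k\rfloor\ge N_y/k-1$ if $\lambda_y\ge6$, and $\Pr(N_y=k)\ge(\lambda_y/k)^k\exp(-2\lambda_y)$ otherwise.

Cauchy–Schwarz gives
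$$\sum_S\phi_2(\lambda_y)\ge\frac{(\sum_S\lambda_y)^2}{M+n_0},\qquad\Big(\sum_S\phi_2(\lambda_y)\Big)^2\le n_0\sum_S\phi_3(\lambda_y).$$
Hence $\mathbb EX_k\gtrsim N/\kappa^{k-1}$ and $(\mathbb EX_2)^2\lesssim N\,\mathbb EX_3$.

Deleting one sample decreases $X_k$ by 0 or 1, and these decrements sum to at most $kX_k$. For such functions of independent variables, McDiarmid and Reed (2006) give
$$\Pr(|X_k-\mathbb EX_k|\ge t)\le2\exp\Big(-\frac{t^2}{2k(\mathbb EX_k+t)}\Big).$$
Take $t=\mathbb EX_k/2$. For the last assertion of the lemma, take $S=[M]$. ∎

**Proof of Lemma 2.** Fix $a$ and drop it from the notation. Since $e$ is small, Lemma 1 applies for both values of $k$ and to the symbols of each reward.

*Step 1.* Uniformly over $\mathcal F$, we have $|\bar f-\mathbb Ef|\lesssim\sqrt{d/N}$. Let $\omega\ge\gamma^2$ be the average of $(r-\rho)^2$ over the pairs of batch 1. By (3) and Hoeffding's inequality given the feedback, the objective equals $\omega\Delta(f)^2+O(e)$ for all $f$. The selected predictor therefore has $|h_1-h_0|\ge\gamma/2$.

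*Step 2.* Condition on batch 1 and on the feedback of batch 2. Let $A_r$ and $B_r$ count the pairs and triples with reward $r$, with totals $A$ and $B$. Put $Q_r=(h_r-z_0)(h_r-z_1)$. The three sums in $J$ have conditional means
$$\sum_rA_rQ_r,\qquad\sum_rB_rQ_r,\qquad\sum_rB_rQ_rh_r.$$

Each sum is a linear combination, with bounded coefficients, of four sums of bounded independent variables that do not involve $z$. So, uniformly in $z$, the first is within $O(\sqrt{A\ell})$ of its mean, and the others are within $O(\sqrt{B\ell})$ of theirs. All three means vanish at $z=(h_0,h_1)$. At the minimizer we thus have $J\lesssim\sqrt\ell$, and
$$\Big|\sum_rA_rQ_r\Big|\lesssim\sqrt{A\ell},\qquad\Big|\sum_rB_rQ_r\Big|+\Big|\sum_rB_rQ_rh_r\Big|\lesssim\sqrt{B\ell}.$$

Choose $s$ with $B_s\ge B/2$, and let $t=1-s$. Subtracting $h_t$ times the second mean from the third gives $B_s|Q_s||h_s-h_t|\lesssim\sqrt{B\ell}$. Hence
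$$|Q_s|\lesssim\sqrt{\ell/B}\lesssim\kappa\sqrt{\ell/N}.$$
The bound on the first mean, together with $A^2\lesssim NB$, gives
$$A_t|Q_t|\lesssim\sqrt{A\ell}+A\sqrt{\ell/B}\lesssim\sqrt{N\ell}.$$
Since $A_t\gtrsim N/\kappa$, both $Q_0$ and $Q_1$ are $O(e)$.

Each $h_r$ is therefore within $O(\sqrt e)\le\gamma/8$ of one of $z_0,z_1$. The two levels are near different coordinates of $z$, and each is at least $\gamma/4$ from the other coordinate. Dividing $Q_r$ by that distance improves the error to $O(e)$.

*Step 3.* The distance from $\mathbb Ef$ to $h_1$ exceeds its distance to $h_0$ by $(1-2\rho)|h_1-h_0|\ge\gamma^2$. The reordering is thus correct, and $z_r=h_r+O(e)$. The conclusions follow from (1). ∎

**Proof of Lemma 3.** Let $\omega'_a$ and $\omega''_a$ be the averages of $(r-\rho_a)^2$ over $P'_a$ and $P''_a$. Both halves have size $\gtrsim N/\kappa$. The random split gives $\omega'_a=\omega''_a+O(e)$. Lemma 2 and Hoeffding's inequality give $\hat\omega_a=\omega'_a+O(e)$. In particular, $|\beta_a|\lesssim1$.

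Condition on batches 1 and 2, the feedback of batch 3, the splits, and the contexts in all the $P'_a$. Fix $\pi$, and put
$$p_a=\mathbb E\pi_a,\qquad\Gamma_a=\operatorname{avg}_{P''_a}(\pi_a(x)-p_a)\,u_a(x').$$
We have $\sum_ap_a=1$ and $0\le\mathbb E_a[\pi_a\mid r]\le p_a/\gamma$, so $|\Delta_a(\pi_a)|\le p_a/\gamma$. By (1) and Lemma 2, the conditional mean of $\beta_a\Gamma_a$ is
$$\beta_a\Delta_a(\pi_a)(\omega''_a+O(e))=\rho_a(1-\rho_a)\Delta_a(\pi_a)+O(ep_a).$$
By (2), the quantity $\tilde V(\pi)=\sum_a(\hat\rho_ap_a+\beta_a\Gamma_a)$ has conditional mean $V(\pi)+O(e)$.

Its random part is a sum of independent terms of size $O(\kappa/N)$. Their total variance is $\lesssim\sum_ap_a/|P''_a|\lesssim\kappa/N$. By Bernstein's inequality and a union bound over $\Pi$, the deviation is $O(\sqrt{\kappa d/N}+\kappa d/N)=O(e)$.

Finally, $\hat V-\tilde V=\sum_ab_a(\bar\pi_a-p_a)$, where the coefficients $b_a=\hat\rho_a-\beta_a\operatorname{avg}_{P''_a}u_a(x')$ are bounded and independent of batch 4. This is the sampling error of the bounded function $\sum_ab_a\pi_a(x)$, so it is $O(\sqrt{d/N})$ uniformly over $\Pi$. This proves the lemma and Theorem 1. ∎

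**Proof of Proposition 2, upper bound.** Assume that the claimed bound is small. Play uniformly and treat $(x,a)$ as the context. Compute $\bar f$ on half of the data and form pairs on the other half. Choose $\pi$ to maximize
$$\operatorname{avg}_P\,(K\pi(a\mid x)-1)(f(x',a')-\bar f).$$

Put $\rho=\mathbb Er$. The function $K\pi(a\mid x)$ has mean 1 and contrast $(V(\pi)-\rho)/(\rho(1-\rho))$. By (1), the conditional mean of the score is this contrast times a factor that does not depend on $\pi$. The factor is at least $\gamma^3-|\bar f-\mathbb Ef|\ge\gamma^3/2$.

Each summand is bounded by $K$ and has variance $O(K)$. Lemma 1, with $n$ in place of $N$, gives $|P|\gtrsim n/(1+M/n)$. Bernstein's inequality and a union bound finish the proof. ∎

**Proof of Theorem 3, part 1.** Put $\tau=\sqrt{N\log(K|\Pi|/\delta)}$ and $e=\kappa^2\tau/N$, and assume that $e$ is small. Fix an action. By Lemma 1, each state $s$ contributes $B_s\gtrsim N/\kappa^2$ triples.

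Consider all $\hat H\in[0,1]^{m\times m}$ whose first row is all ones and whose smallest singular value is at least $\gamma$. For such a matrix, put $u(x)=\hat H^{-1}(1,f(x))^\top$ and $G=\hat H^{-1}H$. Then $G_{is}=\mathbb E[u_i\mid s]$, each column of $G$ sums to one, and $\|G\|,\|G^{-1}\|\lesssim1$. Choose $\hat H$ to minimize
$$\max_{i\ne j}\max_k\Big|\sum_Tu_i(x)u_j(x')u_k(x'')\Big|.$$

Expanding in the coordinates of $(1,f)$ shows that each sum is within $O(\tau)$ of $\sum_sB_sG_{is}G_{js}G_{ks}$, uniformly in $\hat H$. These means vanish at $\hat H=H$, so they are $O(\tau)$ at the minimizer. Applying $G^{-1}$ in the index $k$ separates the states:
$$B_s|G_{is}G_{js}|\lesssim\tau\qquad\text{for all }s\text{ and all }i\ne j.$$

Column $s$ has an entry of at least $1/m$, so its other entries are $O(\tau/B_s)$. The column is therefore within $O(\tau/B_s)=O(e)$ of a standard basis vector. These basis vectors are distinct because $\|G^{-1}\|\lesssim1$.

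The sample means of the $u_i$ over all $N$ contexts thus equal the probabilities $\Pr_a(s)$, up to a permutation and an error $O(e)$. By Assumption 4(a), sorting them identifies the permutation. After relabeling, uniformly over $\Pi$,
$$\sum_T\pi_a(x)u_s(x')=B_s\,\mathbb E_a[\pi_a\mid s]+O(\tau),\qquad\sum_Tu_s(x')=B_s+O(\tau).$$
Their ratio estimates $\mathbb E_a[\pi_a\mid s]$ within $O(e)$. Substitute these estimates into $V(\pi)=\sum_{a,s}v_s\Pr_a(s)\,\mathbb E_a[\pi_a\mid s]$ and maximize. ∎

### A.2 Lower bounds

The following lemma handles interaction.

**Lemma 4.** Let $\mathbb P_0,\dots,\mathbb P_K$ be priors on environments. Let $W_1,\dots,W_K\ge0$ be functions of the learner's output that sum to one. Suppose that for each $a$, a single procedure simulates the interaction under both $\mathbb P_0$ and $\mathbb P_a$. It uses a random table and independent randomness, and works until an overflow event $O_a$ occurs.

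If the two laws of each table are within $1/8$ in total variation, and $\frac1K\sum_a\mathbb P_0(O_a)\le\frac18$, then $\frac1K\sum_a\mathbb E_{\mathbb P_a}W_a\le\frac34$.

*Proof.* Replace $W_a$ by 1 on $O_a$. The result is a function of the table and the independent randomness. Hence $\mathbb E_{\mathbb P_a}W_a\le\mathbb E_{\mathbb P_0}W_a+\mathbb P_0(O_a)+\frac18$. Average over $a$ and use $K\ge2$. ∎

**Proof of the first two terms of Theorem 2.** Discarding at most half of the symbols, assume that $4$ divides $M$. Use contexts $+$ and $-$, each of probability $1/4$, and contexts $1,\dots,L$, each of probability $1/(2L)$. For $\varepsilon\le1/8$ and independent uniform actions $a_1,\dots,a_L$, set
$$R(\pm,a)=\tfrac14\pm\tfrac18,\qquad R(j,a)=\tfrac14+\varepsilon\mathbf 1\{a=a_j\}.$$

For each action draw an independent uniform set $S_a$ of $M/4$ symbols. Feedback is uniform on $S_a$ after reward 1, and uniform on its complement otherwise. The assumptions hold with $f=\mathbf 1\{x=+\}$ and $\gamma=1/16$, with positive contrast. Let $\Pi$ contain the $K^L$ assignments of actions to $1,\dots,L$, with a fixed action at $\pm$.

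Fix $j$ and condition on the other $a_i$. Let $\mathbb P_a$ correspond to $a_j=a$, and let $\mathbb P_0$ have $R(j,\cdot)=1/4$. The table for $a$ contains:

- $n_1=\lfloor16N\rfloor$ feedback draws for action $a$ under each reward;
- $n_2=\lfloor8N/L\rfloor$ feedback draws for the pair $(j,a)$.

At contexts other than $j$, the simulator draws the reward itself and reads from the corresponding list. Overflow means playing $a$ more than $n_1$ times, or more than $n_2$ times at $j$. By Markov's inequality, its average probability is at most $\frac1{16}+\frac1{16}$.

The labeled draws have the same law under both priors, so condition on them. The set $S_a$ is then uniform among the sets consistent with at most $2n_1$ labels. Let $\xi=4$ on $S_a$ and $\xi=-4/3$ elsewhere, so that $\sum_y\xi(y)=0$. The remaining draws are uniform under $\mathbb P_0$ and have density $1+\varepsilon\xi$ under $\mathbb P_a$. For a conditionally independent copy $\xi'$ and $U=\sum_y\xi(y)\xi'(y)$,
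$$1+\chi^2=\mathbb E(1+\varepsilon^2U/M)^{n_2}\le\mathbb E\exp(n_2\varepsilon^2U/M).$$

We always have $U\le16M$. Moreover, the labeled symbols contribute at most $32n_1$ to $U$, and the sum of $\xi'$ over the other symbols has magnitude at most $8n_1$. Hence $\mathbb E[U\mid\xi']\le64n_1$. Hoeffding's bound without replacement gives $\mathbb E\exp(tU)\le\exp(64n_1t+CMt^2)$ for $t\ge0$. Since $n_2\lesssim n_1$,
$$\log(1+\chi^2)\lesssim n_2\varepsilon^2\min\{1,n_1/M\}\lesssim\frac{\varepsilon^2N}{L\kappa}.$$

Take $\varepsilon=c\min\{1,\sqrt{L\kappa/N}\}$ with $c$ small. Lemma 4 gives $\mathbb E\,\hat\pi(a_j\mid j)\le3/4$ for each $j$. The expected error is therefore at least $\varepsilon/8$. ∎

**Proof of Proposition 2, lower bound.** Repeat the preceding proof with one set $S$ shared by all actions. Take $n_1=n$, so that the labeled lists serve every context–action pair other than $(j,a)$ and never overflow. This replaces $\kappa$ by $1+M/n$. ∎

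**Proof of Proposition 1.** Use the construction with independent sets $S_a$. The decoder's advantage at $a$ is $M^{-1}\sum_y\xi(y)\hat\psi(y,a)$. Suppose $a$ was played $n_a$ times. The observed symbols contribute at most $4n_a/M$.

Given the transcript and rewards, the unobserved symbols are exchangeable, and their values of $\xi$ have a sum of magnitude at most $4n_a$. They contribute at most $4n_a/M$ in expectation. Averaging over $a$ gives $8N/M$, and rounding $M$ costs a factor of two. ∎

**Proof of the third term of Theorem 2, and of Theorem 3, part 2.** We treat all $m\ge2$ together, with $v=(0,1)$ in the binary case. Let $\Pi$ be the constant policies.

*Reference model.* Let $x$ be uniform on $\{\pm1\}^{m-1}$, with $f(x)=(1+x)/2$ coordinatewise. For $\theta\in[\frac14,\frac13]$, define weights and densities
$$w_0=1-\theta,\quad g_0=1-\tfrac{x_1}2\sqrt{\tfrac\theta{1-\theta}},\qquad w_1=\theta,\quad g_1=1+\tfrac{x_1}2\sqrt{\tfrac{1-\theta}\theta},$$
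and let $w_s=4^{-s}$ and $g_s=1+x_s/2$ for $s\ge2$. Set $\Pr(s\mid x)=w_sg_s(x)/Z(x)$. Since $w_0g_0+w_1g_1=1$, the normalizer $Z\in[1,\frac98]$ does not depend on $\theta$.

We have $\Pr(s)\in[\frac89w_s,w_s]$, which gives Assumption 4(a). The $g_s$ form a basis of the affine functions, and $\mathbb E[(1,x)^\top(1,x)/Z]$ is positive definite. Hence $H$ is nonsingular, uniformly in $\theta$ by compactness. For $m=2$ the rewards are those of Example 1, so $\rho=\theta$ and $f$ has positive contrast. All these margins survive small perturbations.

Since $\partial_\theta(w_1g_1)\ge1/2$, raising $\theta$ by $\varepsilon$ raises the mean reward by $\gtrsim\varepsilon$ in every context. Under $\mathbb P_0$ all actions have $\theta=1/4$. Under $\mathbb P_a$, action $a$ instead has $\theta=1/4+\varepsilon$.

The table consists of $8N$ feedback draws for $a$ at each context. Overflow means playing $a$ more than $8N$ times. By Lemma 4 with $W_a=\mathbb E_x\hat\pi(a\mid x)$, the expected error is $\gtrsim\varepsilon$ whenever the table laws are within $1/8$.

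If $M/N$ is bounded by a constant, take $y=s$. The tables have KL divergence $O(N\varepsilon^2)$, so $\varepsilon=c/\sqrt N$ proves the claim. From now on assume that $M/N$ is large.

*Random codes.* Let $p=3$ if $m=2$, and $p=5$ otherwise. Put
$$\lambda=C_0N/M,\qquad\varepsilon=c\min\{1,(M\lambda^p)^{-1/2}\}.$$
We choose $c$ small, then $C_0$ large, and then require $M/N$ to be large enough that $\lambda$ is small. Independently for each action and symbol, draw a state $s_y$ and an intensity $t_y$ as follows:

- for $s\in\{0,1\}$, take $(s,2\lambda)$ with probability $w_s/2$;
- for $s\ge2$, take $(s,1)$ with probability $\lambda w_s$;
- with the remaining probability, take $(0,0)$.

Let $\Lambda_s=\sum_{y:s_y=s}t_y$. Given $x$, the environment draws $s$ with probability proportional to $\Lambda_sg_s(x)$. It then draws a symbol of state $s$ with probability $t_y/\Lambda_s$. Conditional independence and decodability hold.

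The variable $\Lambda_s/(\lambda M)$ has mean $w_s$. Its variance is $O(1/M)$ for $s\le1$ and $O(1/(\lambda M))$ for $s\ge2$. Call a code *good* if all these variables are within $c_1\varepsilon$ of their means. For a small constant $c_1$, good codes preserve the assumptions and the reward gap of the reference model.

By Chebyshev's inequality, a code is bad with probability $O\big(1/(c^2\min\{C_0,\lambda^{-3}\})\big)$, which can be made arbitrarily small. In the priors $\mathbb P_0$ and $\mathbb P_a$, we condition each action's code on being good.

*Poissonization.* Give symbol $y$ a list of $\mathrm{Poisson}(t_y)$ independent contexts with density $g_{s_y}$. Fix $x$, and read the symbols attached to the occurrences of $x$ in random order. They are independent draws from the feedback law at $x$, independently across contexts.

For a good code, their number is Poisson with mean at least $2^{-m}C_0N$. The lists therefore supply the table, except with arbitrarily small probability. It suffices to show that the lists under the two *unconditioned* priors are within $1/16$.

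Under those priors the lists are independent across symbols. A list $(x^1,\dots,x^k)$ with $k\ge1$ has density
$$\frac{\exp(-2\lambda)(2\lambda)^k}{2\,k!}\,\Phi_\theta+\frac{\lambda\exp(-1)}{k!}\sum_{s\ge2}w_s\prod_ig_s(x^i),\qquad\Phi_\theta=\sum_{s\le1}w_s\prod_ig_s(x^i),\tag{4}$$
relative to uniform contexts. The probability of an empty list does not depend on $\theta$. Neither does $\Phi_\theta$ for $k\le2$: it equals 1 for $k=1$, and $1+x_1^1x_1^2/4$ for $k=2$.

The $g_s$ are bounded away from zero and have bounded derivatives in $\theta$. For $k\ge3$, the two versions of (4) therefore differ by at most $\varepsilon(C\lambda)^k/k!$. The first term of (4) is at least $(\lambda/C)^k/k!$, so for one symbol
$$\chi^2\le\varepsilon^2\sum_{k\ge3}\frac{C^{3k}\lambda^k}{k!}\lesssim\varepsilon^2\lambda^3.$$
If $m\ge3$, the second term is at least $\lambda C^{-k}/k!$, which gives
$$\chi^2\le\varepsilon^2\sum_{k\ge3}\frac{C^{3k}\lambda^{2k-1}}{k!}\lesssim\varepsilon^2\lambda^5.$$

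For all symbols together, $\log(1+\chi^2)\lesssim M\varepsilon^2\lambda^p\le c^2$, as required. Finally, $\varepsilon\asymp\min\{1,M/N^{3/2}\}$ for $m=2$, and $\varepsilon\asymp\min\{1,M^2/N^{5/2}\}$ for $m\ge3$. Theorem 2 follows by using whichever of its two constructions gives the larger bound. ∎

**Proof of Theorem 3, part 3.** Fix an integer $D\ge2$ with $D/(D+1)\ge\alpha$. Repeat the preceding construction with $x$ uniform on $\{\pm1\}$, $f=((1+x)/2,\,0)$, and
$$g=(1-\tfrac x2,\ 1+\tfrac x2,\ 1),\qquad w=(\tfrac23,\tfrac14,\tfrac1{12}),\qquad b=(-1,-1,2).$$
The reference model has strictly decreasing state probabilities and distinct conditional means of $f$. Also $\sum_sb_s=0$ and $\sum_sb_sg_s=0$.

By invertibility of the Vandermonde matrix, there is $\sigma\in\mathbb R^D$ with $\sum_{i=1}^D\sigma_ii^k=\mathbf 1\{k=1\}$ for $1\le k\le D$. Give each symbol the state and intensity $(s,i\lambda)$ with probability $w_s/D+\eta b_s\sigma_i$. Here $\eta=0$ for ordinary actions. For the special action, $\eta$ is a small positive constant depending on $D$.

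Then $\mathbb E\Lambda_s/(\lambda M)=w_s(D+1)/2+\eta b_s$. The perturbation leaves the normalizer unchanged, and it raises the numerator of the mean reward by
$$\eta\big[(v_2-v_0)g_0+(v_2-v_1)g_1\big]>0.$$
The special action is thus better in every context by a constant depending on $D$. For large $M$, Chebyshev's inequality again lets us condition on codes that preserve this gap and the assumptions.

The two densities of a list of length $k$ differ by
$$\eta\Big(\sum_sb_s\prod_jg_s(x^j)\Big)\Big(\sum_i\sigma_i\frac{\exp(-i\lambda)(i\lambda)^k}{k!}\Big).$$
The first bracket vanishes for $k\le1$, and has magnitude at most $4(3/2)^k$ in general. For $k\ge2$, the power series of the second bracket contains only powers $\lambda^j$ with $j>D$. The total variation for one symbol is therefore at most
$$4\eta\|\sigma\|_1\sum_{j>D}\frac{(5D\lambda/2)^j}{j!}=O_D(\lambda^{D+1}).$$
Over all symbols it is $O_D(M\lambda^{D+1})$, which is small when $N\le c_DM^{D/(D+1)}$. Lemma 4 completes the proof. ∎
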